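# Limits of the critical gain for the feedback introduction of *Wolbachia* when the life cycle is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bliman, Aronna, Coelho and da Silva proposed to introduce *Wolbachia* by releasing infected larvae at a rate proportional to the number of uninfected ones. Their critical gain $K^*$ depends only on the two basic offspring numbers $\mathcal R_0^U>\mathcal R_0^W>1$ and on the ratio of the adult lifetimes. We keep these data, the larval equations and the feedback law, and let the timing of the post-larval stages be arbitrary, possibly time-dependent.

We prove that $K^*$ is a valid threshold for all these life cycles if and only if $K^*\le\mathcal R_0^W-1$. Otherwise we determine the worst-case threshold within a factor 2. It grows like $(\mathcal R_0^U)^2$ when the other data are fixed, whereas $K^*$ grows linearly. The lower bound uses long pupal stages with an arbitrarily weak periodic modulation. For large $\mathcal R_0^U$ we also construct time-invariant counterexamples, with gains of the same quadratic order.

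**Keywords** Wolbachia; Global stabilization; Robustness; Developmental delays

**Mathematics Subject Classification** Primary 92D25; Secondary 34K13, 93D09, 93D15

## 1 Introduction

### 1.1 *Wolbachia* and vector control

Mosquitoes of the species *Aedes aegypti* transmit dengue less efficiently when they carry *Wolbachia*. The bacterium is inherited from the mother, and it makes the matings of infected males with uninfected females sterile. It also lowers the fitness of its host. The infection therefore dies out when rare and spreads when common, and a release campaign must carry the population from the first situation to the second.

### 1.2 Feedback as a release strategy

Bliman, Aronna, Coelho and da Silva [3] studied this question in a model with four compartments: the larvae $L_U,L_W$ and the adults $A_U,A_W$, uninfected and infected. They release infected larvae at the rate $KL_U$, and compute the gain $K^*$ beyond which no coexistence equilibrium remains. Their Theorem 12 states that for $K>K^*$ every nonzero trajectory tends to complete infestation. The argument uses monotone control systems [2].

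Later work looked for designs that depend less on the model. Bliman [4] gave other feedback laws for the same system, based on interval observers. For the sterile insect technique, stabilizing laws and their robustness are studied in [1, 5]. Optimal release dates in a periodic environment are obtained in [12] for a scalar model. To our knowledge, the dependence of the threshold of [3] on the life cycle has not been determined.

### 1.3 Description of the problem

One motivation for feedback given in [3] is uncertainty about the life stages. That model merges pupae with adults and gives them an exponential lifetime. Any other timing of these stages leaves the equilibria, and hence $K^*$, unchanged. Arguments based on monotonicity often tolerate delays as well [6]. One may therefore expect the convergence theorem to extend to every life cycle.

Our main result, Theorem 2, shows that it does so exactly when $K^*\le\mathcal R_0^W-1$. In the other case it gives explicit upper and lower bounds on the gain needed, which differ by less than a factor 2. Three further results concern large $\mathcal R_0^U$.

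- With weakly modulated pupal durations, a campaign started at the *Wolbachia*-free equilibrium can fail for a gain exceeding any prescribed multiple of $K^*$ (Theorem 6).
- Gains of order $(\mathcal R_0^U)^2$ can fail for time-invariant life cycles, if the two populations have different timings (Theorem 10).
- Some gains above $K^*$ can fail when the only change to the model is one fixed pupal duration, shared by both populations (Theorem 11).

The same condition bears on [3] itself. A lemma in the proof of its Theorem 12 is false when $K^*\ge\mathcal R_0^W-1$ (Remark 4). We do not refute that theorem.

Section 2 presents the model and the main result. Section 3 proves the upper bound and Section 4 the lower bound. Time-invariant examples are built in Section 5. Numerical values and conclusions follow in Sections 6 and 7.

**Notation.** We write $R=\mathcal R_0^U$ and $S=\mathcal R_0^W$. The mean of a periodic function $f$ is $\langle f\rangle$. All references to [3] are to its arXiv version.

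## 2 A model of infestation with arbitrary life cycle

Let $\gamma_U,\gamma_W$ be the normalized adult mortalities of [3]. Set
$$x=L_U,\quad y=L_W,\quad a=\gamma_UA_U,\quad b=\gamma_WA_W,\quad \rho=\gamma_U/\gamma_W .$$
The closed-loop larval equations of [3] become
$$\dot x=B(a,b)-(1+x+y)x,\qquad \dot y=Sb+Kx-(1+x+y)y,\tag{1}$$
where $B(a,b)=Ra^2/(a+\rho b)$ and $B(0,0)=0$. We assume throughout that $R>S>1$, $\rho>0$ and $K>0$.

**Definition 1.** A *life cycle* is a pair of measurable families $\mu_U^t,\mu_W^t$ of probability measures on $[0,\infty)$, whose mass outside $[0,d]$ tends to $0$ as $d\to\infty$, uniformly in $t$. It determines the adults by
$$a(t)=\int x(t-s)\,\mu_U^t(ds),\qquad b(t)=\int y(t-s)\,\mu_W^t(ds).\tag{2}$$
It is *time-invariant* if the measures do not depend on $t$.

A solution is nonnegative, has a bounded Borel history on $(-\infty,0]$, is locally absolutely continuous on $[0,\infty)$, and satisfies (1)–(2) there almost everywhere. A gain *succeeds* for a life cycle if every solution that is not identically zero on $[0,\infty)$ satisfies $(x,y)\to(0,S-1)$.

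The basic example is a pupal stage with bounded durations $T_U,T_W\ge0$:
$$\dot a=\gamma_U\big(x(t-T_U(t))-a\big),\qquad \dot b=\gamma_W\big(y(t-T_W(t))-b\big),\qquad \gamma_U/\gamma_W=\rho .\tag{3}$$
Here $a(t)=\int_0^\infty\gamma_Ue^{-\gamma_Us}\,x(t-s-T_U(t-s))\,ds$, and likewise for $b$. The model of [3] is the case $T_U=T_W=0$.

### 2.1 Critical gains and main result

Put
$$\sigma=S-1,\qquad \beta=\rho\sigma,\qquad k(m)=\frac{(m-S)(R-m)}{\rho m}.$$
For every life cycle, the positive equilibria are given by
$$x+y=m-1,\qquad \frac yx=\frac{R-m}{\rho m},\qquad k(m)=K,\qquad S<m<R .$$
They exist exactly when $K$ is at most
$$K^*=\max_{S\le m\le R}k(m)=\frac{(\sqrt R-\sqrt S)^2}{\rho},$$
which is the critical gain of [3].

Let $K^{**}$ be the infimum of the numbers $K_0>0$ such that every gain $K>K_0$ succeeds for every life cycle. Then $K^{**}\ge K^*$. When $K^*>\sigma$, define
$$K^-=\sigma+\max_{S\le m\le R}(m+\sigma)\Big(\frac{k(m)}\sigma-1\Big),\qquad
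K^+=\sigma+\max_{S\le m\le R}2m\Big(\frac{k(m)}\sigma-1\Big).$$
The second maximum is that of a concave quadratic, so
$$K^+=\sigma+\frac{(R+S-\beta)^2-4RS}{2\beta}.$$

**Theorem 2.** *If $K^*\le S-1$, then $K^{**}=K^*$. If $K^*>S-1$, then*
$$K^*<K^-\le K^{**}\le K^+<2K^- .$$

For fixed $S,\rho$ and $R\to\infty$,
$$K^*\sim \frac R\rho,\qquad K^-\sim\frac{R^2}{4\beta},\qquad K^+\sim\frac{R^2}{2\beta}.$$

The two outer inequalities are elementary. Taking $m=\sqrt{RS}$ gives $K^-\ge K^*+\sqrt{RS}\,(K^*/\sigma-1)>K^*$. The definitions give $K^+-\sigma\le2(K^--\sigma)$. The remaining assertions follow from Theorems 3 and 5.

## 3 Convergence for every life cycle

**Theorem 3.** *Assume $K>K^*$. If $K^*>\sigma$, assume also $K>K^+$. Then $K$ succeeds for every life cycle.*

The proof compares upper and lower limits, as in the small-gain arguments of [2, 3, 6]. The additional ingredient is a lower bound on $y$ that is quadratic in $x$.

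We use the following standard fact. If $v$ is bounded and locally absolutely continuous, $g$ is continuous, and $\dot v\ge g(v)-o(1)$ as $t\to\infty$, then $g(\liminf v)\le0$. Otherwise $\dot v$ would eventually exceed a positive constant whenever $v$ is near its lower limit. In the same way, $\dot v\le g(v)+o(1)$ implies $g(\limsup v)\ge0$.

*Proof of Theorem 3.*

• *Boundedness and positivity.* Write the second equation of (1) as
$$\dot y=Sb-(1+y)y+(K-y)x.\tag{4}$$
Since $B(a,b)\le Ra$, a first-crossing argument shows that any bound $M\ge\max\{R,K\}$ on the history remains a bound on $x$ and $y$.

Consider a solution that is not identically zero. Then $y>0$ from some time on. Choose $d>0$ and $c_0\in(0,K)$ such that $S\mu_W^t([0,d])\ge1+c_0$ for all $t$. Choose $c\in(0,c_0)$ such that $y>c$ on some closed interval of length $d$. Just before a first later time at which $y=c$, we would have $Sb\ge(1+c_0)c$, and so $\dot y>0$ by (4). This is impossible. Hence $\underline y:=\liminf y>0$.

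• *Inequalities between the limits.* Let $\bar x=\limsup x$. Definition 1 gives $\limsup a\le\bar x$ and $\liminf b\ge\underline y$. From (4) we obtain
$$(\sigma-\underline y)\underline y+\min\{K-\underline y,0\}\,\bar x\le0.\tag{5}$$
Suppose that $\bar x>0$. As $B$ increases with $a$ and decreases with $b$, the first equation of (1) gives
$$1+\bar x+\underline y\le\frac{R\bar x}{\bar x+\rho\underline y}.\tag{6}$$

Assume first that $\underline y\ge K$, and call $m$ the right-hand side of (6). Then (5) and (6) yield $S+K\bar x/\underline y\le m$. This says $K\le k(m)\le K^*$, a contradiction. So $\underline y<K$, and (5) gives $\sigma\le\underline y<K$.

• *The quadratic bound.* Now let $m=R\bar x/(\bar x+\beta)$. By (6), $S<m<R$. Moreover
$$\limsup B(a,b)\le m\bar x,\qquad \frac{m-S}{\bar x}=\frac{k(m)}\sigma .$$
Take $\bar B>m\bar x$ and set
$$\lambda=\frac{K-\sigma}{2\bar B},\qquad G=y-\sigma-\lambda x^2,\qquad p=1+x+y.$$
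We have the identity
$$\dot y=S(b-\sigma)+(K-\sigma)x-(p+\sigma)(y-\sigma).$$
For large $t$ we also have $\dot x\le\bar B-px$ and $p>\sigma$. Therefore
$$\dot G\ge-(p+\sigma)G+\lambda(p-\sigma)x^2-o(1)\ge-(p+\sigma)G-o(1),$$
and $\liminf G\ge0$. It follows that
$$\dot x\le m\bar x-(S+x+\lambda x^2)x+o(1),$$
so $S+\bar x+\lambda\bar x^2\le m$. Letting $\bar B$ decrease to $m\bar x$, we get
$$0<K-\sigma\le2m\Big(\frac{k(m)}\sigma-1\Big).$$
This forces $K^*>\sigma$ and $K\le K^+$, contrary to the assumptions.

Thus $\bar x=0$, and (5) gives $\underline y\ge\sigma$. With $\bar y=\limsup y$, equation (4) gives $(\sigma-\bar y)\bar y\ge0$. Hence $y\to\sigma$. ∎

**Remark 4.** The proof in [3, Section 4.3.3] replaces (4) by
$$\dot y=Sb-(1+y)y+\min\{K-y,0\}\,x+K\bar u,$$
with a constant input $\bar u\ge0$. Lemma 16 there asserts that $x\to0$ whenever infected insects are initially present.

Take $\bar u=0$ and $K>K^*\ge\sigma$. The equation
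$$\xi^2-(R-S-\beta)\xi+S\beta=0$$
has a positive root exactly when $K^*\ge\sigma$. Each such root gives an equilibrium $x=a=\xi$, $y=b=\sigma$ of the modified system, which contradicts the lemma. For instance, $R=6$, $S=2$, $\rho=1$ give $\xi=1$ and $\xi=2$.

Theorem 3 establishes the conclusion of [3, Theorem 12] except when $K^*>\sigma$ and $K^*<K\le K^+$. We leave that range open for the four-compartment model.

## 4 Persistence of an uninfected cohort

For $\eta>0$, call a life cycle of the form (3) *$\eta$-flat* if $T_U,T_W$ are smooth and periodic and, for some $T>0$ and all $t$,
$$|T_U(t)-T|\le\eta T,\qquad|T_W(t)-T|\le\eta T,\qquad|\dot T_U(t)|\le\eta,\qquad|\dot T_W(t)|\le\eta .$$

**Theorem 5.** *Assume $\sigma<K^*<K<K^-$. For every $\eta>0$ there is an $\eta$-flat life cycle such that $\limsup x>0$ for a set of histories that is open in the uniform norm. This set contains histories with $y\equiv0$.*

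**Theorem 6.** *Fix $S>1$, $\rho>0$ and $C>1$, and let $K=CR/\rho$, so that $K>CK^*$. If $R$ is large enough, then for every $\eta>0$ there is an $\eta$-flat life cycle for which the solution starting from the Wolbachia-free equilibrium, $x\equiv R-1$ and $y\equiv0$ on $(-\infty,0]$, satisfies $\limsup x>0$.*

In both examples an uninfected cohort triggers releases, but the released insects emerge at a different time. They compete with the cohort as larvae and miss its mating period. The weak modulation keeps the cohort from spreading out. Such seasonal locking of life cycles is a known phenomenon [9], as is the persistence of a single brood [10].

### 4.1 The characteristic of the larval system

Set $M=2(R+K)$. Histories in this section take their values in $[0,M]^2$, and so do the corresponding solutions.

**Lemma 7.** *For constant $a,b\ge0$, system (1) has a unique nonnegative equilibrium $\Phi(a,b)=(X(a,b),Y(a,b))$, which is globally asymptotically stable. The map $\Phi$ is continuous, is smooth for $a>0$, and sends $[0,M]^2$ into itself. The function $X$ is strictly increasing in $a$ and nonincreasing in $b$ and $K$. For $a,\xi>0$, the difference $X(a,b)-\xi$ has the sign of*
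$$m(m-1-\xi)-Sb-K\xi,\qquad\text{where } m=B(a,b)/\xi.\tag{7}$$

*Proof.* At an equilibrium, $p=1+x+y$ is the positive root $p(x,b)$ of
$$p(p-1-x)=Sb+Kx .$$
This root is nondecreasing in $x$, $b$ and $K$. The remaining equation is $x\,p(x,b)=B(a,b)$. Uniqueness, regularity, monotonicity and (7) follow. The invariance of $[0,M]^2$ follows from $(1+X)X\le Ra$ and from (4).

The Jacobian of (1) has negative trace and determinant $p^2+p(x+y)+Kx>0$ on the whole quadrant. Trajectories are bounded. Bendixson's criterion and the Poincaré–Bendixson theorem give global stability. ∎

### 4.2 Reduction to a recurrence

For an integer $n\ge2$, for $0<\varepsilon<1/(2\pi)$ and for $\Lambda>0$, take
$$T_U(t)=\Lambda\big(n-\varepsilon\sin(2\pi t/\Lambda)\big),\qquad T_W(t)=T_U(t)-\Lambda.\tag{8}$$
Solutions exist and are unique by the method of steps. The life cycle is $\eta$-flat as soon as $n\ge2/\eta$ and $2\pi\varepsilon\le\eta$.

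Define the windows $I_j=[(j-\frac34)\Lambda,(j-\frac14)\Lambda]$. Let $\mathcal X_j$ and $\mathcal Y_j$ be the smallest closed intervals containing $x(I_j)$ and $y(I_j)$.

**Lemma 8.** *Let $\delta>0$. Choose $\gamma_U,\gamma_W$ small enough, with ratio $\rho$, and then $\Lambda$ large enough. For every solution, every $j\ge1$ and every $t\in I_j$, the point $(x(t),y(t))$ is within $\delta$ of $\Phi(\mathcal X_{j-n}\times\mathcal Y_{j-n+1})$.*

*Proof.* We claim that there are $\gamma_0,t_0>0$, independent of the delays, such that
$$|(x(t),y(t))-\Phi(a(t),b(t))|\le\delta/2\qquad\text{if }\gamma_U,\gamma_W\le\gamma_0\text{ and }t\ge t_0 .$$
Indeed $|\dot a|,|\dot b|\le\gamma_0M$. If the claim failed, time translation and the Arzelà–Ascoli theorem would give a bounded solution of (1) on $\mathbb R$, with constant $a,b$, different from $\Phi(a,b)$. This is impossible, because a globally asymptotically stable equilibrium attracts compact sets uniformly.

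The map $\theta\mapsto\theta+\varepsilon\sin2\pi\theta$ has derivative in $(0,2)$. It therefore sends $[\frac14-\frac\varepsilon2,\frac34]$ into $[\frac14,\frac34]$. So for $t\in I_j$ and $0\le s\le\varepsilon\Lambda/2$,
$$t-s-T_U(t-s)\in I_{j-n},\qquad t-s-T_W(t-s)\in I_{j-n+1}.$$
Hence $a(t)$ is within $Me^{-\gamma_U\varepsilon\Lambda/2}$ of $\mathcal X_{j-n}$, and $b(t)$ is within $Me^{-\gamma_W\varepsilon\Lambda/2}$ of $\mathcal Y_{j-n+1}$. Take $\Lambda\ge4t_0$ large and use the uniform continuity of $\Phi$. ∎

Write $j=(g-1)n+i$ with $1\le i\le n$. We call $g$ the generation and $i$ the class of the window. Generation $0$ belongs to the history. Lemma 8 says that solutions follow, up to an error $\delta$ at each step, the recurrence
$$\begin{aligned}(x_{g+1}^i,y_{g+1}^i)&=\Phi(x_g^i,y_g^{i+1})\qquad(i<n),\\ (x_{g+1}^n,y_{g+1}^n)&=\Phi(x_g^n,y_{g+1}^1).\end{aligned}\tag{9}$$

We now build a trapping region. Suppose that $K>\sigma$ and that
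$$X(\xi,w)>\xi\qquad\text{for some }\xi>0\text{ and }w\in(\sigma,M).\tag{10}$$
The function $Y(0,b)$ solves $(1+Y)Y=Sb$. It is increasing, and it is smaller than $b$ for $b>\sigma$. A fine enough subdivision $w=w_1<\dots<w_{r+1}=M$ thus satisfies $Y(0,w_{i+1})<w_i$ for $1\le i\le r$.

Let $c\in(0,\sigma)$. Then
$$Y(a,b)>c\qquad\text{whenever }b\ge c,\tag{11}$$
since $Y\le c$ would give $(1+Y)Y=Sb+(K-Y)X\ge Sc>(1+c)c$. Also $X(a,b)\le Ra^2/(\rho c)$ for $b\ge c$. We may therefore fix $\zeta=\zeta(c)>0$ so small that, for $1\le i\le r$,
$$X(a,b)<\zeta\ \text{ and }\ Y(a,b)<w_i\qquad\text{whenever }a\le\zeta,\ \ c\le b\le w_{i+1}.\tag{12}$$

**Lemma 9.** *Let $n>r$. Suppose that an orbit of (9) in $[0,M]^2$ satisfies, at some generation $g$,*
$$x_g^n>\xi,\qquad y_g^i>c\ \ (1\le i\le n),\qquad x_g^i<\zeta,\ \ y_g^i<w_i\ \ (1\le i\le r).\tag{13}$$
*Take $\delta$ small enough and the parameters as in Lemma 8. Then $\limsup x\ge\xi$ for every history that is within $\delta$ of $(x_0^i,y_0^i)$ on the windows of generation $0$.*

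*Proof.* By Lemma 8 and the uniform continuity of $\Phi$, the solution satisfies (13) throughout the windows of generation $g$ when $\delta$ is small.

By compactness, (11) and (12) hold with a positive margin on $[0,M]^2$. By (10) and monotonicity, so does the inequality $X(a,b)>\xi$ for $a\ge\xi$ and $b\le w$. Take $\delta$ below these margins.

Assume that (13) holds throughout the windows of one generation, and apply Lemma 8 to the next. For the classes $i<n$, the required inequalities follow from (11) and (12). In particular $c<y<w$ on the new window of class $1$. This gives $x>\xi$ and $y>c$ on the new window of class $n$. By induction, (13) holds in all later generations. ∎

### 4.3 Proof of Theorem 5

Let $m\in(S,R)$ attain the maximum defining $K^-$, and put $\xi=\beta m/(R-m)$. Then $B(\xi,\sigma)=m\xi$. For $(a,b)=(\xi,\sigma)$, expression (7) equals
$$(m-S)(m+\sigma)-(m+K)\xi=(K^--K)\,\xi>0 .$$
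So $X(\xi,\sigma)>\xi$, which also implies $\xi<R$. By continuity, (10) holds for some $w>\sigma$.

Take $n>r$ with $n\ge2/\eta$. Start (9) from $x_0^n=\xi$, with all other entries zero. By induction, for $g\ge1$,
$$x_g^i=0\ \ (i<n),\qquad y_g^i<w_i\ \ (i\le r),\qquad x_g^n>\xi,\qquad y_g^n>0 .$$
Positivity of $y$ spreads by one class in each generation, so $y_n^i>0$ for all $i$. Choose $c\in(0,\sigma)$ below these $n$ numbers. Then (13) holds at generation $n$.

Lemma 9 applies to a neighbourhood of the history with $y\equiv0$, with $x=\xi$ on $I_0$, and with $x=0$ elsewhere. ∎

*Remark.* An exact count of pupae under a variable delay multiplies the delayed terms in (3) by $1-\dot T_U$ and $1-\dot T_W$. With (8), the bound $x,y\le M$ persists, and these factors change $a$ and $b$ by at most $2\pi\varepsilon M$. Lemma 8 then holds for small $\varepsilon$, and so does Theorem 5.

### 4.4 Proof of Theorem 6

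Start (9) from $(x_0^i,y_0^i)=(R-1,0)$ for all $i$. Define
$$(u_{g+1},v_{g+1})=\Phi(u_g,v_g),\qquad z_{g+1}=X(z_g,v_{g+1}),$$
with $u_0=z_0=R-1$ and $v_0=0$. These sequences do not depend on $n$. By induction,
$$(x_g^i,y_g^i)=(u_g,v_g)\ \ \text{for }i\le n-g,\qquad x_g^n=z_g\ \ \text{for }g<n.\tag{14}$$
We show that $u_g$ tends to zero while $z_g$ does not.

• *Scaling.* Divide all densities by $R$, keeping their names, and put $h=1/R$ and $\kappa=C/\rho$. The map $\Phi$ is now given by
$$pX=N(a,b):=\frac{a^2}{a+\rho b},\qquad pY=hSb+\kappa X,\qquad p=h+X+Y .$$
For $a>0$ it extends continuously to $h=0$, where
$$N=\frac{p^3}{p+\kappa},\qquad X=\frac{p^2}{p+\kappa},\qquad Y=\frac{\kappa p}{p+\kappa}.\tag{15}$$

• *Decay of $u_g$.* Let $N_g=N(u_g,v_g)$. Since $pu_{g+1}=N_g$ and $pv_{g+1}\ge\kappa u_{g+1}$,
$$N_{g+1}\le\frac{u_{g+1}^2}{\rho v_{g+1}}\le\frac{N_g}C .$$
Using $v_g\le2(1+\kappa)$, we obtain
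$$u_{g+1}^2\le C^{-g},\qquad v_{g+1}^2\le2hS(1+\kappa)+\kappa C^{-g/2}.\tag{16}$$

• *Survival of $z_g$ for $h=0$.* In this case $N_{g+1}=N_g/(p+C)$ with $p$ bounded, so $\log(1/u_g)=O(g)$. By (15), $v_g$ decreases for $g\ge1$. Since $z_0=1>u_1$, strict monotonicity of $X$ gives
$$\ell_g:=\log(z_g/u_{g+1})>0\qquad\text{for all }g .$$
As $N\to0$ we have $X\sim\kappa^{-1/3}N^{2/3}$. Hence there is $\xi_0>0$ such that
$$X(a,b)>a\qquad\text{whenever }0<a\le\xi_0,\ \ \rho b\le4a.\tag{17}$$

Suppose that $z_g\to0$. If $\rho v_{g+1}\le4z_g$ for some large $g$, then (17) makes $z_g$ increase from then on, which is impossible. So $\rho v_{g+1}>4z_g$ for all large $g$. For such $g$, for $b=v_{g+1}$ and for $u_{g+1}\le a\le z_g$, we have $p\le\kappa$ and
$$\frac{\partial\log X}{\partial\log a}=\frac{p+2\kappa}{2p+3\kappa}\Big(2-\frac a{a+\rho b}\Big)\ge\frac35\cdot\frac95 .$$
Thus $\ell_{g+1}\ge\frac{27}{25}\ell_g$ for large $g$, which contradicts $\ell_g=O(g)$. Hence $\limsup z_g>0$.

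• *Return to $h>0$.* Choose $0<\xi<\min\{\xi_0,\rho/4,\limsup z_g\}$ and $w=4\xi/\rho$. By (17), $X(\xi,w)>\xi$ at $h=0$. By (16), we can choose $g_0$ such that $z_{g_0}>\xi$ at $h=0$, and such that $v_g<w$ for all $g>g_0$ and all small $h$.

The inequalities $z_{g_0}>\xi$ and $X(\xi,w)>\xi$ persist for small $h>0$. Monotonicity then gives $z_g>\xi$ for all $g\ge g_0$.

Undo the scaling. For large $R$ we have $K>\sigma$, and (10) holds. Choose $c\in(0,\sigma)$ below $v_1$ and $Y(u_0,v_1)$. By (11), $y_g^i>c$ for all $g\ge1$, whatever $n$ is. Choose $g>g_0$ with $u_g<\zeta(c)$, and then $n\ge\max\{g+r,2/\eta\}$. By (14), generation $g$ satisfies (13). Lemma 9 completes the proof. ∎

## 5 Time-invariant life cycles

### 5.1 A quadratic lower bound

**Theorem 10.** *Fix $S>1$ and $\rho>0$. For large $R$ and every $K$ with $K^*<K\le R^2/(7\beta)$, there is a time-invariant life cycle, given by compactly supported densities, for which (1)–(2) has a positive periodic solution.*

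By Theorem 3, the worst-case threshold over time-invariant life cycles therefore lies between $R^2/(7\beta)$ and $(1+o(1))R^2/(2\beta)$.

In the construction the infected adults are constant and the uninfected ones come in pulses. It is a temporal analogue of the activator–inhibitor patterns of Gierer and Meinhardt [8].

*Proof.*

• *An area condition.* Let $K=R^2/(7\beta)$ and $0<\alpha\le1$. The equations in the proof of Lemma 7 give, as $R\to\infty$,
$$\frac{X(\beta\alpha,\sigma)}\beta\longrightarrow7^{1/3}\Big(\frac{\alpha^2}{1+\alpha}\Big)^{2/3}\ge\Big(\frac74\Big)^{1/3}\alpha^{4/3}.$$
Since $\frac37(\frac74)^{1/3}>\frac12$, Fatou's lemma shows that $\int_0^\beta(X(a,\sigma)-a)\,da>0$ for large $R$. This remains true for smaller $K$.

Fix $R$ and $K$ as in the statement. Fix $b>\sigma$ so close to $\sigma$ that $F(a)=X(a,b)-a$ and $V(a)=\int_0^aF$ satisfy $V(\beta)>0$.

• *A family of closed orbits.* The function $F$ is negative for small and for large $a>0$. By (7), it has the sign of
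$$(m^2-m-Sb)(R-m)-\rho bm(m+K),\qquad m=\frac{Ra}{a+\rho b}.$$
This cubic has a negative root. So $F$ has exactly two positive zeros $a_1<a_2$, it is positive only between them, and $V(a_2)>0$. For $0<e<a_1$, the orbit of $a''=-F(a)$ through $(a,a')=(e,0)$ is therefore closed. Let $J(e)$ be the mean of $Y(a,b)$ along it.

As $e\to0$, the orbit approaches the homoclinic loop of the saddle $(0,0)$. Hence $J(e)\to Y(0,b)<b$.

As $e\to a_1$, we have $J(e)\to Y(a_1,b)$. With $m=Ra_1/(a_1+\rho b)$,
$$m\big(Y(a_1,b)-b\big)=Ka_1-(m-S)b=a_1\big(K-k(m)\big)>0 .$$
Fix $e_0<e_1$ in $(0,a_1)$ with $J(e_0)<b<J(e_1)$.

• *Perturbation.* In the time $s=\varepsilon t$, consider
$$\begin{gathered}a''=a+\varphi a'-x,\\ \varepsilon x'=B(a,b)-(1+x+y)x,\qquad\varepsilon y'=Sb+Kx-(1+x+y)y,\end{gathered}\tag{18}$$
with slow variables $(a,a',\varphi)$ and $\varphi'=0$. The fast Jacobian is Hurwitz along the graph $(x,y)=\Phi(a,b)$. Fenichel's theorem [7] then provides, over any compact box of slow variables with $a>0$ and for small $\varepsilon$, a locally invariant graph that converges to this one in $C^1$.

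On that graph, start from $(a,a')=(e,0)$, where $e\in[e_0,e_1]$ and $|\varphi|\le\varphi_0$ with $\varphi_0$ small, and follow one turn. Let $D_1$ be the change of $a'^2/2+V(a)$ over the turn. Let $D_2$ be the mean of $y-b$ over the turn. By transversality, both are continuous in $(e,\varphi)$ and converge uniformly as $\varepsilon\to0$.

In the limit, $D_1=\varphi\int a'^2$ has opposite signs at $\varphi=\pm\varphi_0$, and $D_2$ has opposite signs at $e=e_0$ and $e=e_1$. For small $\varepsilon$, the Poincaré–Miranda theorem [11] gives a common zero. As $V$ is strictly monotone on $(0,a_1)$, this is a positive periodic solution of (18) with $\langle y\rangle=b$.

• *The life cycle.* Write
$$1+\varphi\partial_s-\partial_s^2=(1+\lambda_1\partial_s)(1-\lambda_2\partial_s),\qquad\lambda_1,\lambda_2>0 .$$
On periodic functions, each factor is inverted by convolution with a one-sided exponential probability density. So $a$ is the convolution of $x$ with a probability density on $\mathbb R$.

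Return to the time $t$, and let $P$ be the period. Let $\mu_U$ be this density reduced modulo $P$ to $[0,P)$, and let $\mu_W$ be uniform on $[0,P)$. Then (2) holds. ∎

### 5.2 A common fixed pupal duration

The previous examples give the two populations different development times. The next one does not, and it allows $\rho=1$.

**Theorem 11.** *Fix $S>1$ and $\rho>0$. There is $c>0$ with the following property. For all large $R$, one can find mortalities $\gamma_U,\gamma_W$ with ratio $\rho$, a constant $T>0$ and a gain $K>(1+c)K^*$ such that system (1), (3) with $T_U=T_W=T$ has a positive periodic solution.*

*Proof.*

• *Scaling.* Let $h=R^{-1/2}$, and let $\varepsilon>0$ be small with $h\le\varepsilon^3$. Put
$$t=hs,\qquad T=h\tau,\qquad K=CR/\rho,\qquad\gamma_U=1/(h\varepsilon^3).$$
Replace $(x,a,y,b)$ by $(\rho x,\rho a,y/h,b/h)$. The system becomes
$$\begin{aligned}x'&=\frac{a^2}{b+ha}-(y+h+h\rho x)x,&\qquad\varepsilon^3a'&=x(s-\tau)-a,\\ y'&=Cx+hSb-(y+h+h\rho x)y,&\qquad\rho\varepsilon^3b'&=y(s-\tau)-b.\end{aligned}\tag{19}$$

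We seek $x=1+\varepsilon P(\theta)$, $y=1+\varepsilon Q(\theta)$ and $C=1+\varepsilon d$, where $\theta=\omega s$. The functions $P,Q$ are $2\pi$-periodic and $C^1$, and $Q$ is normalized by the Fourier coefficients $\hat Q_0=0$ and $\hat Q_1=\frac12$. Let $\varphi=\omega\tau$.

Solve the two linear equations for $a$ and $b$, and divide the other two by $\varepsilon$. This gives an equation, with values in the pairs of continuous periodic functions, for the unknown $(P,Q,d,\omega,\varphi)$. The equation and its differential in the unknown are continuous for $0\le h\le\varepsilon^3$, up to $\varepsilon=0$. There it reads
$$\omega P'=2P(\theta-\varphi)-Q(\theta-\varphi)-P-Q,\qquad\omega Q'=d+P-2Q.\tag{20}$$

• *Existence.* The zero Fourier mode of (20) gives $\hat P_0=d=0$. For $j\ne0$, it gives $\hat P_j=(2+ij\omega)\hat Q_j$ and
$$\big(H(ij\omega)-e^{-ij\varphi}\big)\hat Q_j=0,\qquad H(z)=\frac{z^2+3z+3}{2z+3}.$$
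One computes
$$|H(i\omega)|^2=1+\frac{\omega^2(\omega^2-1)}{9+4\omega^2}.$$
So (20) is solved by $Q=\cos\theta$, $P=2\cos\theta-\sin\theta$, $d=0$, $\omega=1$ and the $\varphi\in(0,2\pi)$ with $e^{-i\varphi}=(2+3i)/(3+2i)$.

The differential at this solution is Fredholm of index zero, since three constraints on $Q$ are balanced by three scalar unknowns. It is also injective. The zero mode was treated above. For $|j|\ge2$ we have $|H(ij)|>1$. For $j=1$, the map $(\omega,\varphi)\mapsto H(i\omega)-e^{-i\varphi}$ has an invertible differential, because $|H(i\omega)|$ has nonzero derivative at $\omega=1$.

The implicit function theorem gives a solution for all small $\varepsilon$ and all $0\le h\le\varepsilon^3$. As $\varepsilon\to0$, it converges to the solution above, uniformly in $h$.

• *The value of the gain.* We have $a=x(s-\tau)+O(\varepsilon^3)$ and $b=y(s-\tau)+O(\varepsilon^3)$. Hence (19) gives
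$$\langle x^2/y\rangle=\langle xy\rangle+O(\varepsilon^3),\qquad Cx=y'+y^2+O(\varepsilon^3).$$
Substitute the second relation into the first and use $\langle yy'\rangle=0$. This yields
$$(C-1)\langle y^3\rangle=\langle y'^2/y\rangle+O(\varepsilon^3).$$
Thus $C=1+\varepsilon^2/2+o(\varepsilon^2)$. Fix a small $\varepsilon$ and take $c=\varepsilon^2/4$. Since $K^*<R/\rho$, the theorem follows for $R\ge\varepsilon^{-6}$. ∎

## 6 Numerical values

The table evaluates the formulas of Theorem 2, with rounded values. The first two rows use the parameters of [3] and [4]. The last two are illustrative cases with a high fitness cost.

| $R$ | $S$ | $\rho$ | $K^*$ | $K^{**}$ |
|---|---|---|---|---|
| 5 | 3 | 0.8 | 0.318 | equal to $K^*$ |
| 45 | 34.2 | 0.8 | 0.92 | equal to $K^*$ |
| 45 | 10 | 0.5 | 25.1 | between 65.8 and 92.4 |
| 45 | 3 | 0.8 | 31.0 | between 276 and 507 |

## 7 Conclusions and further studies

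The inequality $K^*\le\mathcal R_0^W-1$ decides whether the critical gain of [3] can be used without knowing the timing of the post-larval stages. It holds for the parameters used in [3] and [4]. When it fails, the absence of coexistence equilibria no longer guarantees infestation, and the worst-case gain can exceed $K^*$ by an arbitrarily large factor.

Our examples are worst cases and are not fitted to field data. Those of Section 4 have a pupal stage much longer than adult life, and that of Theorem 11 has very short-lived adults. We make no claim about the stability of the periodic solutions of Section 5.

Three questions remain open when $K^*>\mathcal R_0^W-1$: the exact value of $K^{**}$ in $[K^-,K^+]$, the exact threshold for time-invariant life cycles, and the convergence of the four-compartment model for $K^*<K\le K^+$.

## References

[1] K. Agbo Bidi, L. Almeida, J.-M. Coron. Global stabilization of a sterile insect technique model by feedback laws. *J. Optim. Theory Appl.* 204 (2025), 30.

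[2] D. Angeli, E. D. Sontag. Monotone control systems. *IEEE Trans. Automat. Control* 48 (2003), 1684–1698.

[3] P.-A. Bliman, M. S. Aronna, F. C. Coelho, M. A. H. B. da Silva. Ensuring successful introduction of *Wolbachia* in natural populations of *Aedes aegypti* by means of feedback control. arXiv:1503.05216; *J. Math. Biol.* 76 (2018), 1269–1300.

[4] P.-A. Bliman. Feedback control principles for biological control of dengue vectors. arXiv:1903.00730 (2019).

[5] P.-A. Bliman. Basic offspring number and robust feedback design for the biological control of vectors by sterile insect release technique. arXiv:2410.23729 (2024).

[6] G. A. Enciso, E. D. Sontag. Global attractivity, I/O monotone small-gain theorems, and biological delay systems. *Discrete Contin. Dyn. Syst.* 14 (2006), 549–578.

[7] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979), 53–98.

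[8] A. Gierer, H. Meinhardt. A theory of biological pattern formation. *Kybernetik* 12 (1972), 30–39.

[9] W. S. C. Gurney, P. H. Crowley, R. M. Nisbet. Locking life-cycles onto seasons: circle-map models of population dynamics and local adaptation. *J. Math. Biol.* 30 (1992), 251–279.

[10] F. C. Hoppensteadt, J. B. Keller. Synchronization of periodical cicada emergences. *Science* 194 (1976), 335–337.

[11] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104 (1997), 545–550.

[12] G. Nadin, D. Nahmani, N. Vauchelet. Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement. arXiv:2601.08630 (2026).
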